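# Reviews as Truth-Table Rows: A Simpler Hardness Proof for Characteristic-Review Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Characteristic-Review Selection problem asks for at most $k$ reviews whose opinion frequencies are as close as possible to a target vector given in the input. Lappas, Crovella and Terzi showed that it is NP-hard, and NP-hard to approximate, even when every review has exactly three opinions. Their proof restates Exact Cover by 3-Sets in the language of reviews, and so leaves the real work to the hardness proof for that problem. In this paper, we prove the same theorem directly from circuit satisfiability. Wires become features, truth values become positive and negative opinions, and truth-table rows become reviews. Correctness follows from one counting equation, and the only result we assume is the Cook–Levin theorem.

**Categories and Subject Descriptors:** F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; H.3.3 [**Information Search and Retrieval**]: Selection Process

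## 1. INTRODUCTION

A popular product collects far more reviews than a customer can read. A website that displays only a few would like them to praise and criticize each feature in the right proportions. Lappas, Crovella and Terzi [12] formalized this task as the Characteristic-Review Selection (CRS) problem. Their main theoretical result is that, unless P = NP, no polynomial-time algorithm solves it or approximates it within any factor.

Their proof is brief because it starts from Exact Cover by 3-Sets (X3C). Elements are renamed opinions, triples are renamed reviews, and the instance is otherwise unchanged. In other words, X3C is a special case of CRS, and citing its hardness amounts to citing the hardness of that special case. A reader who wants the whole argument must follow the textbook route from satisfiability through 3SAT and three-dimensional matching (3DM) [8].

In this paper, we replace that route with one reduction. The idea is to let a gate report the value of an outgoing wire as it is, and the value of an incoming wire reversed. The two ends of a wire then agree exactly when the wire receives one positive and one negative opinion. This condition does not depend on the value that the wire carries, so it can be written into the target vector in advance.

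The simplification concerns the complete proof, counted from the Cook–Levin theorem. If X3C is granted, the renaming in [12] leaves nothing to shorten. We remove the need for X3C and for the constructions behind it, and we retain the restriction to exactly three opinions per review.

**Roadmap:** Section 2 discusses earlier proofs and the ideas we borrow. Section 3 defines the problem and proves the result. Section 4 compares the two proofs, and Section 5 concludes.

## 2. RELATED WORK

**Selection Problems:** The result we prove consists of Lemma 1 and Corollary 1 of [12], together with the three-opinion restriction stated between them. Our step from zero-error hardness to inapproximability is the same as theirs. Lang and Skowron [11] also use X3C, for the closely related problem of choosing a committee with prescribed attribute frequencies. Bahargam, Lappas and Terzi [2] reduce Subset Sum to a variant with numerical data. Their proof needs large numbers, so it does not apply as it stands to binary opinions.

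**Exact Cover:** The hardness of exact cover and 3DM is due to Karp [9], and the standard proof for 3DM is that of Garey and Johnson [8]. More economical, linear-size reductions to 3DM appear in [4, 10]. Close in spirit to our construction is a reduction from 3SAT to exact cover given by Pfaue [14] and summarized in [3]. It has one set for each satisfying assignment of a clause. However, it also has sets that list all occurrences of a literal, so it does not keep the set size at three.

**Local Encodings of Computation:** The ingredients of our reduction are familiar. Feige et al. [6] create one object for each locally valid assignment. Feder [5] studies constraint systems in which every variable occurs twice. Forney's normal realizations of codes [7] place variables on edges and copy them at dedicated nodes, and their duals reverse a sign along each edge. Tiling reductions, such as that of Moore and Robson [13], simulate wires, splitters and gates by pieces that must fit together. Our contribution is to combine these ideas so that three opinions per review suffice, with no separate mechanism for choosing one row per gate. We have not found this reduction in the literature.

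## 3. PROBLEM DEFINITION

We first fix the notation, and then state the problem and prove its hardness.

### 3.1 Preliminaries

We follow the model of [12]. Each *feature* $f$ has two *opinions*, $f^+$ and $f^-$. A *review* is a set of opinions, and $\mathcal R$ is a collection of reviews. For nonempty $\mathcal S\subseteq\mathcal R$, let $\pi(\mathcal S,a)$ be the fraction of reviews in $\mathcal S$ that contain opinion $a$. The *error* of $\mathcal S$ with respect to a rational *target vector* $\tau$ is

$$D(\pi(\mathcal S),\tau)=\sum_a\bigl(\pi(\mathcal S,a)-\tau(a)\bigr)^2 .$$

It is zero exactly when $\pi(\mathcal S)=\tau$.

We use the Cook–Levin theorem in its circuit form [1, Section 6.1]: *it is NP-hard to decide whether a Boolean circuit of AND, OR and NOT gates, each with at most two inputs, outputs true on some input.* We write $+$ for true and $-$ for false.

### 3.2 The CRS problem

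**PROBLEM 1 (CRS).** *Given $\mathcal R$, $\tau$ and a positive integer $k$, find a nonempty set of at most $k$ reviews from $\mathcal R$ with the smallest error.*

In DECISION-CRS, the input also includes a rational $d$, and the question is whether this smallest error is at most $d$.

**LEMMA 1.** *DECISION-CRS is NP-complete, even when $d=0$ and every review has exactly three opinions.*

PROOF. The problem is in NP, since the error of a given set can be computed exactly in polynomial time. For hardness, we start from a circuit.

*Rows.* Attach a *sink* node to the output, and delete every node with no directed path to the sink. Distribute any value that is read $r\ge2$ times through $r-1$ *splitters*, each of which copies one incoming wire to two outgoing wires. The circuit is now connected, every wire joins two nodes, and every node meets at most three wires. The sink meets just one.

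A *row* of a node is a legal assignment of values to the wires it meets. An input node may emit either value, a gate or splitter must compute correctly, and the sink must receive $+$. Thus, the circuit is satisfiable if and only if we can choose one row per node so that the two ends of every wire agree.

*Reviews.* Make every wire a feature. Turn each row of each node $g$ into a review of $g$ as follows. If the row gives value $v$ to wire $w$, the review contains

$$w^{v}\ \text{ if } w \text{ leaves } g,\qquad\qquad w^{-v}\ \text{ if } w \text{ enters } g .$$

If $g$ meets only $j<3$ wires, give it $3-j$ private features, on which all its reviews are positive. Every review now has exactly three opinions, on three different features.

Let $k$ be the number of nodes. Set $\tau=1/k$ on every opinion, except for the unused negative opinions on private features, where $\tau=0$. A node has at most four rows, so the construction takes polynomial time.

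*Correctness.* Suppose that the circuit is satisfiable, and take the $k$ reviews of an agreeing choice of rows. Each wire receives one positive and one negative opinion, and each private feature receives one positive opinion. Hence, the error is zero.

Conversely, suppose that $\pi(\mathcal S)=\tau$ for a set $\mathcal S$ of any size. A private opinion of the sink occurs only in the sink's single review, and its target is $1/k$. Therefore, that review is in $\mathcal S$, and $|\mathcal S|=k$. It follows that both opinions on every wire occur exactly once in $\mathcal S$.

Let $s_g$ be the number of reviews of $g$ in $\mathcal S$. If a wire joins $g$ and $h$, each review of $g$ or $h$ has exactly one opinion on it, and no other review mentions it. So

$$s_g+s_h=2. \tag{1}$$

Since $s_{\mathrm{sink}}=1$ and the circuit is connected, (1) gives $s_g=1$ for every node $g$. Thus $\mathcal S$ chooses one row per node. The two opinions on each wire are opposite, so its two ends agree, and the circuit is satisfiable. □

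**COROLLARY 1.** *CRS is NP-hard, and NP-hard to approximate within any factor $\alpha\ge1$, even when every review has exactly three opinions. The factor may be any finite function of the input.*

PROOF. Run an $\alpha$-approximation algorithm on the instance above. If the circuit is satisfiable, the optimum is zero, so the returned set has error zero. Otherwise, every set has positive error. Checking the returned set therefore decides satisfiability. The case $\alpha=1$ is exact optimization. □

Table 1 shows the construction for the circuit $x\wedge y$. Wires $a$ and $b$ lead from the inputs to the gate, and wire $c$ leads from the gate to the sink. Here $k=4$. The sink's review supplies $c^-$, so the gate must supply $c^+$. The only review that does so contains $a^-$ and $b^-$, which forces both inputs to be true.

**Table 1: The reviews for $x\wedge y$, with private features $p_1,\dots,p_6$. The four reviews in the middle column form the unique set with zero error.**

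| Node | Selected review | Other reviews |
|---|---|---|
| $x$ | $\{a^+,p_1^+,p_2^+\}$ | $\{a^-,p_1^+,p_2^+\}$ |
| $y$ | $\{b^+,p_3^+,p_4^+\}$ | $\{b^-,p_3^+,p_4^+\}$ |
| AND | $\{a^-,b^-,c^+\}$ | $\{a^-,b^+,c^-\}$, $\{a^+,b^-,c^-\}$, $\{a^+,b^+,c^-\}$ |
| sink | $\{c^-,p_5^+,p_6^+\}$ | none |

## 4. COMPARISON OF THE PROOFS

Written out with the reductions of [8], the earlier proof is the chain

$$\text{SAT}\to\text{3SAT}\to\text{3DM}\to\text{X3C}\to\text{CRS}.$$

Ours is the single step from circuit satisfiability to CRS. The starting point hides no extra work, since a formula is already a circuit.

**Construction:** The main step of the chain, from 3SAT to 3DM, uses three kinds of components. A ring of triples for each variable keeps its occurrences consistent, a component for each clause tests satisfaction, and a garbage-collection component absorbs the unused elements. Our reduction applies one rule to every node. Copying a value is just another truth table, so no ring is needed. The two ends of a wire use up both of its opinions, so there is no garbage to collect.

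**Verification:** The earlier proof must analyze how each kind of component can be covered. Our argument never looks inside the truth table of a gate or splitter. It uses only the sink's single review, Equation (1) and connectivity.

**By-products:** Exactly $3k$ opinions in our instance have target $1/k$, and the zero-error sets are precisely the exact covers of these opinions by reviews. So the proof also establishes the NP-hardness of X3C, which [12] assumes. Moreover, the converse direction never uses the bound $|\mathcal S|\le k$. Corollary 1 therefore holds even for algorithms that may return more than $k$ reviews.

## 5. CONCLUSIONS

We gave a short proof, assuming only the Cook–Levin theorem, that CRS is NP-hard to solve and to approximate within any factor, even with exactly three opinions per review. As in [12], the target vector is part of the input. The proof rests on the fact that a feature with two opinions can act as a wire with two values. Once one end of each wire reverses its sign, a set of reviews meets the target exactly when it describes an accepting computation.
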